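# A LOWER BOUND FOR DIRICHLET MIXTURE ESTIMATES OF A BLOCK DECREASING DENSITY

Claude

*Autonomous unpublished manuscript*

A density on the unit cube of dimension $d\ge2$ which decreases in each coordinate is a mixture of uniform densities on lower sets. We give the mixing distribution a Dirichlet prior with an arbitrary index measure, which may depend on the sample size. Over such densities with a fixed bound $B\ge2$, the smallest maximum squared Hellinger risk of the Bayes estimator is shown to be $n^{-2/(2d+1)}$, up to a logarithmic factor. This exceeds the minimax risk by a power of $n$. For a kernel bounded away from zero, the order is found exactly.

**1. Introduction and summary.** Lo (1984) obtained the Bayes estimator of a mixture density $\int K(x,u)G(du)$ when $G$ is a Dirichlet process with index measure $\alpha$ (Ferguson, 1973). He proposed that $K$ run through the extreme points of the convex family to be estimated, one example being the uniform kernels for decreasing densities on the line. In his concluding remarks he suggested that a suitable sequence of index measures might lead to the minimax rule. We show that for decreasing densities of $d\ge2$ variables no such sequence reaches even the minimax rate, and we find the best exponent that can be reached.

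For decreasing densities on the cube bounded by $B\ge2$, every $\alpha$ for which the estimator is defined has maximum squared Hellinger risk at least $c(n\log n)^{-2/(2d+1)}$. The same lower bound holds for integrated squared error. Some $\alpha$ has squared Hellinger risk at most $Cn^{-2/(2d+1)}$. The minimax risk, however, is at most $Cn^{-1/d}$, with an extra factor $\log n$ when $d=2$. In the plane the two exponents are $2/5$ and $1/2$. For decreasing densities with $\sup f\le2\inf f$, and the corresponding kernel, the lower bound has no logarithm. At the cost of a power of $\log n$, it also holds at a single density, chosen for the given sequence of index measures, for all large $n$.

The exponent has a simple explanation. Suppose that the density jumps across a surface which is rough at scale $1/m$. The atoms of $G$ are independent a priori, so each atom that follows the surface costs about $m^{d-1}$ in log prior probability. The total gain in log likelihood is only about $n/m$. Hence at most $k\approx n/m^d$ atoms follow the surface. Their boundaries continue into a region where the density is smooth, and leave steps with squared error $k^{-2}$. Ignoring the roughness gives squared error $1/m$. These errors balance at $m=n^{2/(2d+1)}$.

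Section 2 sets up the model and proves three lemmas on the posterior distribution. The last shows that posterior averaging cannot remove the error due to the steps. Section 3 gives the risk bounds. Earlier work is discussed in Remarks 2.1 and 3.1.

**2. The model and its posterior distributions.** Let $d\ge2$, and order $\mathscr X=(0,1)^d$ coordinatewise. A function is called decreasing (block decreasing) if it is nonincreasing in this order. A decreasing density satisfies

$$f(x)\le (x_1\cdots x_d)^{-1}.\tag{2.1}$$

A lower set is a set with a decreasing indicator. Let $\mathscr R$ be the space of nonempty open lower sets, metrized by the volume $|A\triangle A'|$. It becomes compact when the empty set is added. It is therefore Borel isomorphic to a Borel subset of the line, and the results of Lo (1984) apply to it. Fix $\rho\in\{0,1\}$ and put

$$K(x,A)=\frac{\rho+1_A(x)}{\rho+|A|},\qquad f(x\mid G)=\int_{\mathscr R}K(x,A)\,G(dA).$$

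Up to null sets, the mixtures are all the decreasing densities if $\rho=0$, and all those with $\sup f\le2\inf f$ if $\rho=1$. This follows from the respective identities

$$f=\int_0^\infty 1_{\{f>s\}}\,ds,\qquad f=\int_{\inf f}^{2\inf f}\bigl(1+1_{\{f>s\}}\bigr)\,ds.\tag{2.2}$$

An empty level set in the second integral contributes a multiple of $K(\cdot,\mathscr X)$. Fix $B\ge2$, and let $\mathscr F$ consist of the mixtures bounded by $B$. If $\rho=1$, this is the whole model. Put

$$\ell_n=\log n\quad\text{if }\rho=0,\qquad \ell_n=1\quad\text{if }\rho=1.$$

An *index measure* is a finite measure $\alpha$ on $\mathscr R$ with $\int K(x,A)\alpha(dA)>0$ for every $x$. This is the condition for every sample to have positive marginal density. Let $M=\alpha(\mathscr R)$, and let $\mathscr P_\alpha$ be the Dirichlet prior. We write $\mathscr P^n$ and $E^{\mathbf X}$ for posterior probability and expectation given $X_1,\dots,X_n$. The Bayes estimator is $\hat f_\alpha(x)=E^{\mathbf X}f(x\mid G)$. Positive constants $c,C$, and the threshold implied by "large $n$", depend only on $d$ and $B$ unless stated otherwise.

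We use two standard descriptions. Under $\mathscr P_\alpha$ one has $G=\sum w_j\delta_{U_j}$. Here the $U_j$ have law $\alpha/M$, the ratios $w_j/(1-\sum_{i<j}w_i)$ are beta$(1,M)$, and all these variables are independent (Sethuraman, 1994). Next, let the $u_i$ be drawn from $G$, and let $X_i$ be drawn from $K(\cdot,u_i)$. Given the $u_i$ and $X_i$, the law of $G$ is $\mathscr P_{\alpha+\sum\delta_{u_i}}$; this is the mixture representation in Theorem 1 of Lo (1984).

We also need two facts about the division of $\mathscr X$ into $p^d$ equal cubical cells. First, $\{1,\dots,p\}^d$ has at most $4^{p^{d-1}}$ lower subsets, since each of the $p^{d-2}$ planar sections is described by a lattice path of $2p$ steps. Second, let $\phi$ be decreasing with values in $[a,b]$. For a cell $I$, let $\phi^+(I)$ and $\phi^-(I)$ be its values at the lowest and highest corners of $I$, read as $b$ and $a$ respectively when the corner is outside $\mathscr X$. Then $\phi^-(I)\le\phi\le\phi^+(I)$ on $I$. Telescoping along the diagonal chains of cells gives

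$$\sum_I\{\phi^+(I)-\phi^-(I)\}\le d\,p^{d-1}(b-a).\tag{2.3}$$

The *type* of $A\in\mathscr R$ consists of the set of grid points in $A$ together with the integer

$$v(A)=\lfloor n\log\max(\rho+|A|,n^{-2d})\rfloor .$$

For large $n$ there are at most $n^24^{p^{d-1}}$ types. A Borel set $\Gamma\subset\mathscr R$ is *$(p,\pi)$-rare* if $\alpha(\Gamma\cap T)\le\pi\alpha(T)$ for every type class $T$. A sample is *$(p,k)$-regular* if

(i) all its coordinates are at least $n^{-2}$;

(ii) no cell contains more than $2n/p^d$ observations;

(iii) there is a set $J$ of at most $k$ indices such that every observation is $\le X_i$ for some $i\in J$.

LEMMA 1. *Let $n$ be large, let $\Gamma$ be $(p,\pi)$-rare, and let the sample be $(p,k)$-regular. Let $Z$ be the mass left in $\Gamma$ after the $2k$ heaviest atoms of $G$ in $\Gamma$ are deleted. There is a constant $C_0$ such that, for $0<\eta<1$,*

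$$\mathscr P^n(Z>\eta)\le e^{C_0n\ell_n/p}(\pi/\eta)^k+(\pi+2/n)/\eta.\tag{2.4}$$

PROOF. If $M>n^2$, then $E^{\mathbf X}G(\Gamma)\le(\alpha(\Gamma)+n)/(M+n)\le\pi+1/n$, and Markov's inequality suffices. Suppose $M\le n^2$. We may take $\alpha$ to be nonatomic by giving each set a uniform label which the kernel ignores. Indeed, forgetting the labels recovers the original prior and posterior, and can only decrease $Z$.

The sample, and hence $J$, is fixed. Let $\mu$ be the conditional law of $((u_i)_{i\in J},G)$ given only $(X_i)_{i\in J}$. Under $\mu$,

$$G=G_J+\sum_jw_j\delta_{U_j},$$

where $G_J$ is the restriction of $G$ to $\{u_i:i\in J\}$. The $U_j$ are independent with law $\alpha/M$, and are independent of $((u_i)_{i\in J},G_J,(w_j))$. The full posterior has density proportional to $L=\prod_{i\notin J}f(X_i\mid G)$ with respect to $\mu$. Let $\mathscr G$ be the $\sigma$-field generated by $(u_i)_{i\in J}$, $G_J$, $(w_j)$ and the types of the $U_j$.

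If $Z>\eta$, the $U_j$ in $\Gamma$ have total weight above $\eta$ after any $k$ of them are deleted. Summing over one index at a time, we obtain

$$\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\ \prod_{l=1}^k w_{j_l}1_\Gamma(U_{j_l})\ge\eta^k .$$

By rarity, the left side has conditional mean at most $\pi^k$ given $\mathscr G$. Thus

$$\mu(Z>\eta\mid\mathscr G)\le(\pi/\eta)^k.\tag{2.5}$$

We next show that $\mathscr G$ nearly determines $L$. If $\rho=1$, let $F$ be the sure event. If $\rho=0$, let

$$F=\{X_i\in u_i\text{ and }G(\{u_i\})\ge n^{-4}\text{ for all }i\in J\}\in\mathscr G .$$

In the latter case $X_i\in u_i$ holds almost surely under the posterior. Given $u_1,\dots,u_n$, the mass $G(\{u_i\})$ is beta$(e,M+n-e)$ for some $e\ge1$. It is below $n^{-4}$ with probability at most $(M+n)n^{-4}$. Hence $\mathscr P^n(F^c)\le2/n$. On $F$, all the $f(X_i\mid G)$ lie in $[n^{-4},n^{2d}]$ if $\rho=0$, by (i), (iii) and (2.1). They lie in $[1/2,2]$ if $\rho=1$.

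Consider the decreasing function

$$g(x)=\int K(x,A)G_J(dA)+\sum_jw_je^{-v(U_j)/n}\{\rho+1_{U_j}(x)\}.$$

Its values at the grid points are $\mathscr G$-measurable. By (i), a lower set of volume less than $n^{-2d}$ contains no observation. Therefore

$$0\le\log g(X_i)-\log f(X_i\mid G)\le1/n\quad\text{on }F.$$

Let $\phi$ be $\log g$ truncated to a fixed interval, of length at most $C\ell_n$, that contains all the $\log g(X_i)$ on $F$. By (2.3) and (ii), there is a $\mathscr G$-measurable $L^-$ with

$$L^-\le L\le e^{C_0n\ell_n/p}L^-\quad\text{on }F.$$

Together with (2.5), this gives

$$\int_{F\cap\{Z>\eta\}}L\,d\mu\le e^{C_0n\ell_n/p}(\pi/\eta)^k\int_FL^-d\mu\le e^{C_0n\ell_n/p}(\pi/\eta)^k\int L\,d\mu .$$

Divide by $\int L\,d\mu$ and add $\mathscr P^n(F^c)$. □

We now measure the steps left by a small number of atoms. Use the coordinates

$$t=\frac1d\sum_{i=1}^d(x_i-\tfrac12),\qquad y=(x_1-x_d,\dots,x_{d-1}-x_d),$$

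which preserve volume. With $|y|$ the maximum norm, we have $|x_i-\frac12-t|\le2|y|$. Moreover, in the order of $\mathscr X$,

$$(y,t)\le(y',t')\quad\text{whenever}\quad t'-t\ge2|y-y'|.\tag{2.6}$$

Put $r=1/64$, and define a central box and a tube beside it by

$$S=\{|y|\le r,\ |t|\le r\},\qquad V=\{y\in[2r,3r]^{d-1},\ |t|\le10r\}.$$

Both lie in $[1/4,3/4]^d$. A set *splits* $S$ if it contains one point of $S$ and omits another.

For a positive integer $q$, cut $V$ into $20q^d$ cubes of side $r/q$ in the coordinates $(y,t)$. Let $P$ be the orthogonal projection of $L^2(V)$ onto the functions that are constant on these cubes and orthogonal to $1-t/4$. Write $\|\cdot\|$ for the norm of $L^2(V)$, and set $Pg=0$ outside $V$. If bars denote averaging over the cubes, then $Pg=\bar g-\lambda(1-\bar t/4)$ for some $\lambda$ with $|\lambda|\le\frac43\sup_V|g|$. In particular,

$$\sup|Pg|\le3\sup_V|g|.\tag{2.7}$$

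LEMMA 2. *Suppose $G$ gives total mass at least $\eta$ to at most $2k$ sets which split $S$. If $q\ge4^{d+1}k/\eta$, then*

$$\|Pf(\cdot\mid G)\|^2\ge c\,\eta^2/(kq).$$

PROOF. Fix one of the $q^{d-1}$ columns of cubes in the $t$ direction. Let $F_1\ge\dots\ge F_{20q}$ be the averages of $f(\cdot\mid G)$ over its cubes, and put $D_i=F_i-F_{i+1}$. By (2.1), the mean $\bar D$ of the $D_i$ is at most $4^d/(20q-1)$.

Let $A$ split $S$. By (2.6), $A$ contains all points of $V$ with $t\le-9r$ and none with $t\ge9r$. Also by (2.6), the height of its boundary varies by at most $2r/q$ over the column. The averages of $1_A$ therefore fall from 1 to 0 in at most four steps. Since $1/(\rho+|A|)\ge1/2$, there is a set $I$ of at most $8k$ indices with $\sum_ID_i\ge\eta/2$. As $8k\bar D\le\eta/4$, the Cauchy–Schwarz inequality gives

$$\sum_i(D_i-\bar D)^2\ge\eta^2/(128k).$$

The successive differences of $Pf(\cdot\mid G)$ along the column equal $D_i$ minus a constant, so their squares have at least this sum. The squares of the values themselves have at least a quarter of this sum. Multiply by $(r/q)^d$ and add over the columns. □

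An average of step functions can be smooth, so Lemma 2 does not yet bound the error of $\hat f_\alpha$. The next lemma supplies the link. Let $Q=[1/8,7/8]^d$, and let $N$ be the number of observations in $V$.

LEMMA 3. *Let $f$ have any prior on the decreasing densities under which all samples have positive marginal density, and put $\hat f=E^{\mathbf X}f$. Let the sample come from a density $f_0$ with $3/4\le f_0\le5/4$ and $f_0=1-t/4$ on $V$. With $R=E\int_Q(\hat f-f_0)^2$,*

$$E\Bigl\{\frac Nn\,E^{\mathbf X}\|Pf\|^2\Bigr\}\le C\Bigl(R+\frac{q^d}n\Bigr).\tag{2.8}$$

PROOF. Let $E'$ be posterior expectation given $X_1,\dots,X_{n-1}$. Put

$$a(x)=E'f(x),\qquad g(x,z)=E'\{f(x)f(z)\}/a(x).$$

Then $g(x,\cdot)$ is $\hat f$ when $X_n=x$. We have $g(x,z)\le8^d$ for $z\in Q$, and

$$a(x)g(x,z)=a(z)g(z,x).\tag{2.9}$$

Define

$$\Delta=\int_Q\!\int_Q\{g(x,z)-f_0(z)\}^2\,dx\,dz,$$

$$T=\int_VE'\{f(x)Pf(x)\}\frac{f_0(x)}{a(x)}\,dx,\qquad T^*=\int_VE'\{f(x)\|Pf\|^2\}\frac{f_0(x)}{a(x)}\,dx .$$

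Clearly $E\Delta\le4R/3$. Given the first $n-1$ observations, $T$ and $T^*$ are the conditional means of $P\hat f(X_n)$ and $1_V(X_n)E^{\mathbf X}\|Pf\|^2$. We shall prove that

$$T^*\le C_1T+C_2\Delta.\tag{2.10}$$

Suppose first that $\Delta<8^{-2d}/16$. There are then $z_-\in[1/8,1/4]^d$ and $z_+\in[3/4,7/8]^d$ with $g(z_-,z_+)\ge1/2$. By (2.9), $a(z_-)\le2\cdot8^da(z_+)$. Since $a$ is decreasing, it varies by at most the factor $2\cdot8^d$ on $V$. Choose $z\in V$ with

$$\int_V\bigl[\{g(x,z)-f_0(z)\}^2+\{g(z,x)-f_0(x)\}^2\bigr]dx\le2\Delta/|V|.$$

Put $\lambda=a(z)/f_0(z)$ and $\omega(x)=\lambda f_0(x)/a(x)-1$. Then $c\lambda\le a\le C\lambda$ on $V$. By (2.9),

$$a(x)f_0(z)\omega(x)=a(z)\{f_0(x)-g(z,x)\}+a(x)\{g(x,z)-f_0(z)\},$$

so that $\|\omega\|^2\le C\Delta$. Since $E'f^2\le8^da\le C\lambda$ on $V$,

$$\lambda T=E'\|Pf\|^2+E'\!\int_V\omega f\,Pf\ \ge\ \tfrac12E'\|Pf\|^2-\tfrac12\int_V\omega^2E'f^2\ \ge\ \tfrac12E'\|Pf\|^2-C\lambda\Delta .$$

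Also $T^*\le C\lambda^{-1}E'\|Pf\|^2$. This proves (2.10) in the first case. If $\Delta\ge8^{-2d}/16$, note that $|T|$ and $T^*$ are bounded by constants, by (2.1) and (2.7). So (2.10) holds after enlarging $C_2$.

By symmetry in the observations, $ET^*$ is the left side of (2.8). Let $(e_j)$ be an orthonormal basis of the range of $P$. Each $e_j(X_i)$ has mean zero and variance at most $5/4$. Symmetry and the Cauchy–Schwarz inequality give

$$ET=E\sum_j\langle\hat f-f_0,e_j\rangle\,\frac1n\sum_{i=1}^ne_j(X_i)\le(25Rq^d/n)^{1/2}.$$

Taking expectations in (2.10) completes the proof. □

REMARK 2.1. In a normal location model, the posterior covariance is proportional to the derivative of the posterior mean (Hatsell and Nolte, 1971). The identity of Stein (1981) then bounds posterior spread in terms of the risk of that mean. Lemma 3 carries this idea over to densities, with the movement of one observation in place of differentiation. Lemma 1 is a conditional form of the principle that sets of very small prior mass stay small a posteriori, which Castillo (2008) used for lower bounds. Conditioning on types removes the need for any assumption that the prior charges neighborhoods of the true density. A related effect, the collapse of the number of clusters when the atoms have high dimension, was studied by Chandra, Canale and Dunson (2023).

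**3. The choice of $\alpha$ and the risk.** Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We state the lower bounds for

$$R_n(\alpha,f)=E_f\int_Q(\hat f_\alpha-f)^2 .$$

This is at most the mean integrated squared error. By (2.1) it is also at most $4\cdot8^dE_fh^2(\hat f_\alpha,f)$. The lower bounds therefore hold for both of these losses.

We begin by constructing the densities. There is a nonzero, compactly supported $C^1$ function $\psi$ on $\mathbb R^{d-1}$, with integral zero, for which the functions $\psi(2^iy-l)$, $i\ge1$, $l\in\mathbb Z^{d-1}$, are mutually orthogonal. A product of the wavelets of Daubechies (1988) will do. Let the $s_{il}$ be independent symmetric signs, and put

$$\xi_i(y)=\sum_l s_{il}\,\psi(2^iy-l),$$

where the sum is over the terms supported in $\{|y|\le r\}$. Then $|\xi_i|\le C$, and $\xi_i$ has Lipschitz constant at most $C2^i$. The number $\int\xi_i^2$ does not depend on the signs, and lies in $[c,C]$ for large $i$.

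Given $\varepsilon_i\ge0$ with $\sum\varepsilon_i\le1$, put

$$\tau=\beta\sum_{i\ge1}\varepsilon_i2^{-i}\xi_i,\qquad \tau_j=\beta\sum_{i<j}\varepsilon_i2^{-i}\xi_i .$$

We fix $\beta=\beta(d)>0$ so small that, for all choices of the $\varepsilon_i$ and the signs, $|\tau|$ and $|\tau_j|$ are at most $r/2$, $|\tau-\tau_j|\le2^{-j}$, and $\tau$ has Lipschitz constant at most $1/d$. Increasing one coordinate of $x$ by $s$ increases $t$ by $s/d$ and moves $y$ by $s$. Hence $\operatorname{sgn}(\tau(y)-t)$ is decreasing in $x$.

Fix a Lipschitz function $\chi$ with values in $[0,1]$ which is even in $t$, equals 1 on $S$, and vanishes when $\max(|y|,|t|)\ge2r$. Define

$$f_0=1-t/4+b\,\chi(y,t)\operatorname{sgn}(\tau(y)-t).\tag{3.1}$$

Here $b\in(0,1/8]$ is fixed so that $b\chi$ has Lipschitz constant at most $1/(4d)$ in each $x_i$. Then $f_0$ is decreasing, lies in $[3/4,5/4]$, and equals $1-t/4$ on $V$. Its integral is $1+2b\int\tau=1$. Thus $f_0\in\mathscr F$ for either value of $\rho$.

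LEMMA 4. *Let $n$ be large, and let $m=2^j$ be the largest power of two not exceeding $(n\ell_n)^{2/(2d+1)}$. Suppose $\varepsilon=\varepsilon_j\ge1/(2j^2)$. For every index measure $\alpha$, with probability at least $1-n^{-2}$ over the signs,*

$$R_n(\alpha,f_0)\ge c\,\varepsilon^{12}/m .$$

PROOF. Define the linear functional

$$\Lambda(g)=m\int\xi_j(y)\int_{\tau_j(y)-1/m}^{\tau_j(y)+1/m}g(y,t)\,dt\,dy .$$

It involves only the values of $g$ on $S$, and

$$|\Lambda(g)|\le C\sup_S|g|,\qquad \Lambda(g)^2\le Cm\int_Sg^2.\tag{3.2}$$

We have $\Lambda(1)=2\int\xi_j=0$ and $\Lambda(t)=2\int\xi_j\tau_j=0$. Consequently

$$\Lambda(f_0)=2bm\int\xi_j(\tau-\tau_j)=2\kappa,\qquad \kappa=b\beta\varepsilon\int\xi_j^2 .$$

The number $\kappa$ is nonrandom and of order $\varepsilon$. Put

$$\Gamma=\{A:\Lambda(K(\cdot,A))>\kappa\}.$$

Since $\Lambda(1)=0$, every member of $\Gamma$ splits $S$.

We first show that $\Gamma$ is rare for most choices of the signs. Fix $A$ and the signs at levels below $j$. Then $\Lambda(K(\cdot,A))=\sum_ls_{jl}c_l$, with at most $Cm^{d-1}$ terms and with $|c_l|\le Cm^{-(d-1)}$ by (2.1). By Hoeffding's inequality, $A\in\Gamma$ has probability at most $e^{-4H}$, where

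$$H=\gamma\varepsilon^2m^{d-1}$$

and $\gamma\in(0,1)$ is a constant. Note that $H\ge cn^{2/5}(\log n)^{-4}$. Take $p=\lfloor\gamma\varepsilon^2m/4\rfloor$. Then $p^{d-1}\le H/4$, so there are at most $e^H$ types. The sum of $\alpha(\Gamma\cap T)/\alpha(T)$ over the types of positive measure has mean at most $e^{-3H}$. Therefore $\Gamma$ is $(p,e^{-2H})$-rare with probability at least $1-e^{-H}\ge1-n^{-2}$. Fix signs for which this holds, and write $R=R_n(\alpha,f_0)$.

If $E\Lambda(\hat f_\alpha)<3\kappa/2$, then (3.2) gives $R\ge c\varepsilon^2/m$, and we are done. Suppose that $E\Lambda(\hat f_\alpha)\ge3\kappa/2$. Let $\Pr$ be the joint law of a sample from $f_0$ and a draw $G$ from its posterior. By (3.2) and (2.1), $\Lambda(f(\cdot\mid G))\le\kappa+CG(\Gamma)$. Thus $G(\Gamma)$ has mean at least $4\eta$, where $\eta=c\varepsilon$ for a suitable $c$. It follows that

$$\Pr\{G(\Gamma)\ge2\eta\}\ge2\eta.\tag{3.3}$$

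Take $k=\lceil2C_0n\ell_n/(pH)\rceil$. Since $n\ell_n$ is of order $m^{d+1/2}$, the integer $k$ is of order $\varepsilon^{-4}m^{1/2}$. We claim that the sample is $(p,k)$-regular except with probability $O(n^{-c})$. Condition (i) fails with probability at most $2d/n$. Condition (ii) follows from the binomial Chernoff bound and a union bound, because $f_0\le5/4$ and $n/p^d\ge m^{1/2}/\ell_n$. For (iii), let $J$ index the maximal observations. The inequality $e^{-z}\le z^{-1+1/(4d)}$ gives

$$E|J|\le\frac{5n}4\int_{\mathscr X}\exp\Bigl\{-\frac34(n-1)\prod_i(1-x_i)\Bigr\}dx\le Cn^{1/(4d)},$$

whereas $k\ge cn^{1/(2d+1)}$. Markov's inequality proves the claim. Also $N/n\ge|V|/2$ except with exponentially small probability.

With $\pi=e^{-2H}$ we have $\pi/\eta\le e^{-H}$. By the choice of $k$, the first term of (2.4) is at most $e^{-kH/2}$. Since $\eta\ge c(\log n)^{-2}$, the right side of (2.4) and all the exceptional probabilities above are $o(\eta)$. By (3.3), with probability at least $\eta$ we have both that $N/n\ge|V|/2$ and that at most $2k$ atoms in $\Gamma$ carry mass at least $\eta$.

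Apply Lemmas 2 and 3 with $q=\lceil4^{d+1}k/\eta\rceil$. They give

$$R+q^d/n\ge c\,\eta^4/k^2\ge c\,\varepsilon^{12}/m .$$

Finally, $q^d/n\le C\varepsilon^{-5d}\ell_nm^{-(d+1)/2}$. This is $o(\varepsilon^{12}/m)$ because $d\ge2$. □

THEOREM 1. *For large $n$ there is a finite set $\mathscr F_n\subset\mathscr F$ such that, for every index measure $\alpha$,*

$$\max_{f\in\mathscr F_n}R_n(\alpha,f)\ge c\,(n\ell_n)^{-2/(2d+1)}.\tag{3.4}$$

PROOF. In Lemma 4 take $\varepsilon_j=1$ and all other $\varepsilon_i=0$. The density (3.1) then depends on finitely many signs. □

THEOREM 2. *For every sequence of index measures $\alpha_n$ there is a decreasing density $f$, with $3/4\le f\le5/4$, such that*

$$R_n(\alpha_n,f)\ge c\,n^{-2/(2d+1)}(\log n)^{-25}$$

*for all but finitely many $n$.*

PROOF. Take $\varepsilon_i=1/(2i^2)$ for all $i$. By Lemma 4 and the Borel–Cantelli lemma, almost every choice of signs in (3.1) gives such a density. □

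To show that the exponent is attained, we use the following bound. Its method, which sums square roots of prior masses, is that of Walker (2004); see also Zhang (2006). Write $\mathrm{KL}(f_0,f)=\int f_0\log(f_0/f)$.

LEMMA 5. *Let a prior $\Pi$ on densities be carried by countably many disjoint measurable sets $\Theta_j$ of parameter values. Suppose the densities of $\Theta_j$ lie in a ball $\{f:h^2(f,g_j)\le\delta\}$. Suppose also that $\mathrm{KL}(f_0,f)\le\delta$ on a set $\mathscr N$ of positive prior mass. Then the posterior mean satisfies*

$$E_{f_0}h^2(\hat f,f_0)\le10\delta+\frac2n\Bigl\{2\log\sum_j\Pi(\Theta_j)^{1/2}+\log\frac1{\Pi(\mathscr N)}\Bigr\}.$$

PROOF. Let $b_j$ be the infimum of $h^2(f_0,\cdot)$ over the $j$th ball. Then $h^2(f_0,f)\le2b_j+8\delta$ on $\Theta_j$. Put

$$L_j=\int_{\Theta_j}\prod_{i=1}^n\frac{f(X_i)}{f_0(X_i)}\,d\Pi,\qquad L=\sum_jL_j .$$

The balls are convex, so the successive predictive densities under $\Pi(\cdot\mid\Theta_j)$ stay in the $j$th ball. Conditioning on one observation at a time gives $EL_j^{1/2}\le\Pi(\Theta_j)^{1/2}e^{-nb_j/2}$. By Jensen's inequality,

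$$n\sum_jb_j\frac{L_j}L\le\log\sum_je^{nb_j}\frac{L_j}L\le2\log\sum_je^{nb_j/2}L_j^{1/2}-\log L .$$

Again by Jensen's inequality, the first term on the right has mean at most $2\log\sum\Pi(\Theta_j)^{1/2}$, and $E(-\log L)\le n\delta-\log\Pi(\mathscr N)$. The convexity of $h^2$ completes the proof. □

THEOREM 3. *Let $n$ be large.*

(a) *There is an index measure $\alpha_n$ with*

$$\sup_{f\in\mathscr F}E_fh^2(\hat f_{\alpha_n},f)\le Cn^{-2/(2d+1)}.$$

(b) *There is a finitely supported prior on $\mathscr F$ whose posterior mean has maximum risk over $\mathscr F$ at most $Cn^{-1/d}$ if $d\ge3$, and at most $Cn^{-1/2}\log n$ if $d=2$. This holds for $h^2$ and for integrated squared error.*

PROOF. Both parts use the following observation. If $f_0$ is a density, $f_0\le g\le B$, and $\int(\sqrt g-\sqrt{f_0})^2\le\delta$, then $f^*=g/\int g$ satisfies $h^2(f_0,f^*)\le4\delta$ and $f_0\le Bf^*$. Hence

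$$\mathrm{KL}(f_0,f^*)\le\int(f_0-f^*)^2/f^*\le C\delta.\tag{3.5}$$

(a) Put $m=\lceil n^{2/(2d+1)}\rceil$. Let $\mathscr A$ consist of the members of $\mathscr R$ which are, up to null sets, unions of cells of side $1/m$. It contains $\mathscr X$, and its cardinality $|\mathscr A|$ is at most $4^{m^{d-1}}$. Let $\alpha_n$ be uniform on $\mathscr A$, with total mass $M=(m|\mathscr A|)^{-2}$.

In the series $G=\sum w_i\delta_{U_i}$, let $\nu$ be the first index with $\sum_{i>\nu}w_i\le1/m$. The negative logarithms of the remaining masses form a Poisson process of rate $M$, so $\nu-1$ is Poisson with mean $M\log m$. Partition the sequences $(w_i,U_i)$ according to $\nu$ and the pairs $(U_i,\lfloor\nu mw_i\rfloor)$, $i\le\nu$. Two densities from the same piece are within $3/m$ in $L^1$, and therefore in $h^2$. There are at most $(\nu m|\mathscr A|)^\nu$ pieces with a given $\nu$. By the Cauchy–Schwarz inequality and $\nu^\nu/(\nu-1)!\le\nu e^\nu$,

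$$\sum_j\Pi(\Theta_j)^{1/2}\le\sum_{\nu\ge1}\Bigl\{(\nu m|\mathscr A|)^\nu\frac{(M\log m)^{\nu-1}}{(\nu-1)!}\Bigr\}^{1/2}\le C(m|\mathscr A|)^{1/2}.\tag{3.6}$$

Let $f_0\in\mathscr F$, and let $f^+$ equal the supremum of $f_0$ on each cell. Group the values of $f^+$ according to $\lfloor(mf^+)^{1/2}\rfloor$, and replace each value by the largest in its group. The resulting function $g\ge f_0$ is decreasing and constant on cells. It takes at most $C\sqrt m$ values, all between $\inf f_0$ and $\sup f_0$. By (2.3),

$$\int(\sqrt g-\sqrt{f_0})^2\le\frac2m+2\int(f^+-f_0)\le\frac Cm .$$

By (2.2), $f^*=g/\int g$ has the form $\sum_{i=1}^kw_i^*K(\cdot,A_i)$, with $A_i\in\mathscr A$ and $k\le C\sqrt m$. Let $\mathscr N$ be the event

$$U_i=A_i,\qquad 0<w_i-(1-1/m)w_i^*<1/(mk),\qquad i=1,\dots,k .$$

On $\mathscr N$ we have $f(\cdot\mid G)\ge(1-1/m)f^*$, so $\mathrm{KL}(f_0,f(\cdot\mid G))\le C/m$ by (3.5).

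With $r_i=1-w_1-\dots-w_i$, the density of $(w_1,\dots,w_k)$ on the simplex is $M^kr_k^{M-1}/\prod_{i<k}r_i$, which is at least $M^k$. The box defining $\mathscr N$ lies in the simplex. Therefore

$$\log\frac1{\Pi(\mathscr N)}\le k\log\frac{mk|\mathscr A|}M\le Cm^{d-1/2}\le\frac{Cn}m .$$

Lemma 5 and (3.6) now give (a).

(b) We use Theorem 1.1 of Gao and Wellner (2007). It covers the coordinatewise monotone functions from the cube to $[0,1]$ by brackets of squared $L^2$ width $\delta$. The logarithm of the number of brackets is at most $C\delta^{-(d-1)}$ if $d\ge3$, and at most $C\delta^{-1}\log^2(1/\delta)$ if $d=2$.

Apply this to the functions $(f/B)^{1/2}$, $f\in\mathscr F$. For each occupied bracket, take the pointwise supremum of the corresponding members of $\mathscr F$ and normalize it. The result is again in $\mathscr F$. Give these densities the uniform prior. By (3.5), Lemma 5 applies with singletons for the $\Theta_j$ and for $\mathscr N$. Take $\delta=n^{-1/d}$ if $d\ge3$, and $\delta=n^{-1/2}\log n$ if $d=2$. This proves the bound for $h^2$. The posterior mean is bounded by $B$, so its integrated squared error is at most $4Bh^2$. □

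For $\rho=1$ all mixtures lie in $[1/2,2]$, so $h^2$ and integrated squared error are equivalent. Theorems 1 and 3(a) then give

$$c\,n^{-2/(2d+1)}\le\inf_\alpha\,\sup_{f\in\mathscr F}E_f\int(\hat f_\alpha-f)^2\le C\,n^{-2/(2d+1)}.$$

COROLLARY. *Let $n$ be large and fixed, and let the loss be $h^2$ or integrated squared error. No estimator $\hat f_\alpha$, and no limit in measure on $\mathscr X^{n+1}$ of a sequence of such estimators, is minimax over $\mathscr F$. Its maximum risk exceeds the minimax risk by a factor of at least $n^{1/\{d(2d+1)\}}(\log n)^{-2}$.*

PROOF. The estimators are uniformly bounded on $Q$, and $\mathscr F_n$ is finite. Hence (3.4) passes to the limit by dominated convergence. Compare with Theorem 3(b). □

For $\rho=1$ and integrated squared error, this also excludes the usual constant risk argument. Suppose the Bayes risks of a sequence $\alpha^{(i)}$ tended to the maximum risk of an estimator $\tilde f$. Then $\tilde f$ would be minimax, and its excess Bayes risk would tend to zero. That excess is the marginal mean of $\int(\tilde f-\hat f_{\alpha^{(i)}})^2$. Every marginal density is at least $2^{-n}$, so $\hat f_{\alpha^{(i)}}$ would tend to $\tilde f$ in measure, contrary to the Corollary.

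REMARK 3.1. For $d=1$, Salomond (2014) showed that suitable Dirichlet mixtures of uniform densities concentrate at the minimax rate, up to a logarithm. This agrees with the value $2/3$ of our exponent at $d=1$. For $d\ge2$, Biau and Devroye (2003) found the minimax $L^1$ rate. Wang and Ghosal (2023) attained that rate by projecting an unconstrained histogram posterior. Theorem 3(b) is a routine consequence of the entropy bound of Gao and Wellner (2007), and is included only for comparison. The rough surface in (3.1) is a multiscale version of the packing in their entropy lower bound.

The closest earlier lower bounds known to us that cover a whole family of priors concern Gaussian processes (Giordano, Ray and Schmidt-Hieber, 2022; Agapiou and Wang, 2024). They rely on the linearity of the posterior mean, which $\hat f_\alpha$ does not have. We know of no earlier result that separates all index measures from the minimax rate.

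**4. Concluding remarks.** When $\rho=1$, the Dirichlet weights play no part in the lower bound. Lemma 1 may then be proved with $J$ empty, using only that $G=\sum w_j\delta_{U_j}$ has independent, identically distributed atoms which are independent of the weights. Thus, for this kernel, Theorems 1 and 2 also hold for Pitman–Yor priors, for finite mixtures with such atoms and a random number of components, and for Dirichlet priors with a random total mass.

For the same kernel, they continue to hold when the law of the atoms is drawn from a hyperprior on at most $\exp(n^{1/3})$ candidates. One adds the candidate to $\mathscr G$ in Lemma 1, and sums over pairs of a candidate and a type in Lemma 4. There are still at most $e^H$ such pairs.

The argument depends on the extreme points forming an infinite-dimensional family. It gives no lower bound for smooth kernels with finitely many parameters, such as the normal. We have not determined whether the factor $\log n$ in (3.4) can be removed when $\rho=0$, nor whether a similar gap occurs under $L^1$ loss.
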